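\documentclass[reqno,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathbb H}
\newcommand{\FF}{\mathcal F}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{On the Scale of Nonexpansivity of the Forward Operator\\ and Hyperbolic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
In a Hilbert space, a gradient step of size $\eta\le 2/L$ on a convex function with $L$-Lipschitz gradient is nonexpansive. We ask at which \emph{distances} this property can fail in hyperbolic space. We prove that, for small steps, it fails only below a critical distance which does not depend on the function and equals $\sqrt{6\eta L}+O(\eta L)$. The critical distance is finite if and only if $\eta L<0.7968\ldots$, the positive root of $\ell=1-e^{-2\ell}$. We also prove that the distance to a minimizer never increases precisely when $\eta L\le1$. The main tool is a sharp two-point inequality, by which negative curvature makes the gradient more monotone than it has to be in flat space. It follows that stochastic gradient and Halpern schemes are stable with respect to the starting point, uniformly in time.

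\medskip
\noindent\textbf{Keywords:} Hyperbolic Space, Baillon--Haddad Theorem, Forward Operator, Nonexpansive Mappings, Fej\'er Monotonicity, Halpern Iterates.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 47H09, 47H05, 53C21, 90C25.

\section{Introduction}
Models that represent hierarchical data in hyperbolic space \cite{Ganea} are commonly trained by Riemannian gradient methods \cite{Bonnabel}. These methods compose forward operators
\[
F_\eta(x)=\exp_x(-\eta\nabla f(x)).
\]
In a Hilbert space, the Baillon--Haddad theorem makes $F_\eta$ nonexpansive when $f$ is convex, $\nabla f$ is $L$-Lipschitz and $\eta L\le2$. This fact places gradient descent within the theory of Krasnosel'ski\u{\i}--Mann and Halpern iterations, and it underlies the stability of stochastic gradient descent \cite{HRS}.

Foglia and Colao \cite{FC} gave a smooth convex function on $\HH^2$ whose forward operator is not nonexpansive for any $\eta>0$. For this reason they built their hyperbolic Halpern optimizer on the resolvent. Their example expands pairs of points at arbitrarily large distances, but its gradient is only locally Lipschitz. This suggests the following question: \emph{under the global hypothesis of Baillon and Haddad, how far apart can two points be if a forward step moves them away from each other?}

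Geodesics of $\HH^n$ diverge exponentially, so one might expect distant pairs to behave worst. We show that the opposite is true. For small $\eta L$, expansion is possible up to the distance $\sqrt{6\eta L}$, to leading order, and impossible beyond it. Curvature drives the two steps apart, but it also forces a convex function to be strictly convex along every segment to which its gradient is transversal. The second effect prevails on long segments, and we determine the exact range of step sizes for which it does so. The same method gives the exact range in which gradient descent is Fej\'er monotone.

Section~\ref{sec:prel} fixes notation, and Section~\ref{sec:known} describes earlier work. The main results are stated and proved in Section~\ref{sec:main}. Section~\ref{sec:halpern} applies them to an explicit Halpern optimizer, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prel}
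Let $n\ge2$. We use the hyperboloid model of $\HH^n$, with curvature $-1$, metric tensor $g$ and distance $d$; see \cite{BH}. Parallel transport along a geodesic segment is denoted by $\Pi$. The point of $[u,x]$ at distance $\alpha\,d(u,x)$ from $x$ is written $\alpha u\oplus(1-\alpha)x$.

\begin{definition}
The class $\FF_L$ consists of the differentiable, geodesically convex functions $f:\HH^n\to\mathbb R$ with $|\nabla f(x)-\Pi\nabla f(y)|\le L\,d(x,y)$ for all $x,y$.
\end{definition}

The step of size $\eta$ for $f$ is the step of size $\ell:=\eta L$ for $f/L$. In the proofs we therefore take $L=1$.

\begin{definition}
For $\ell>0$, the \emph{critical scale} is
\[
\rho(\ell):=\sup\bigl\{d(x,y):\ d(F_\ell x,F_\ell y)>d(x,y)\text{ for some }f\in\FF_1\bigr\}.
\]
\end{definition}

Since $\ell\mapsto d(F_\ell x,F_\ell y)$ is convex, $\rho$ is nondecreasing.

\begin{remark}\label{rem:smooth}
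A smooth $f$ lies in $\FF_L$ if and only if $0\le\Hess f\le Lg$. To prove a non-strict inequality between gradients of $f\in\FF_L$, we may assume that $f$ is smooth. Indeed, let $f_j(x)=\int f(\gamma x)\phi_j(\gamma)\,\dd\gamma$, where $(\phi_j)$ is a smooth, compactly supported approximate identity on the isometry group. Then $f_j$ is smooth, $0\le\Hess f_j\le Lg$, and $\nabla f_j\to\nabla f$ pointwise.

A given minimizer $p$ of $f$ can be preserved. Busemann functions $\beta$ satisfy $|\nabla\beta|=1$ and $\Hess\beta=g-\dd\beta^2$. Adding $|\nabla f_j(p)|\,\beta$ to $f_j$, for a suitable $\beta$, makes $p$ a critical point and increases $L$ by $o(1)$.
\end{remark}

The following elementary form of cocoercivity drives both of our maximum principles.

\begin{lemma}\label{lem:alg}
Let $H$ be a symmetric operator with $0\le H\le I$, let $N,W$ be vectors, and put $e=W-HN$. Then $|W|^2-\ip WN\le |e|^2+|e|\,|N|$.
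\end{lemma}
\begin{proof}
The left side equals $\ip{(H^2-H)N}{N}+\ip e{(2H-I)N}+|e|^2$. Here $H^2\le H$ and $\|2H-I\|\le1$.
\end{proof}

For $x\ne y$ write $d=d(x,y)$. Let $\nu_x$ and $\nu_y$ be the unit tangent vectors at $x$ and $y$ that point away from the other point. We decompose
\[
P:=\nabla f(x)=m_1\nu_x+a,\qquad Q:=\nabla f(y)=m_2\nu_y+b,\qquad M:=m_1+m_2,
\]
where $a\perp\nu_x$ and $b\perp\nu_y$. Normal vectors along $[x,y]$ are identified by parallel transport. If $f\in\FF_1$ is smooth, then $P-\Pi Q=d\,\overline H\nu_x$, where $\overline H$ is the mean of the transported Hessians along the segment. Since $0\le\overline H\le I$, we obtain, for all $f\in\FF_1$,
\begin{equation}\label{eq:coco}
|a-b|^2+M^2\le d\,M,\qquad\text{and hence}\qquad 0\le M\le d.
\end{equation}

We shall use the coordinates $(s,\zeta)\in\mathbb R\times\{\zeta\in\mathbb R^{n-1}:|\zeta|<1\}$ of the point
\[
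e^{\psi}(\cosh s,\sinh s,\zeta),\qquad \psi:=-\tfrac12\log(1-|\zeta|^2).
\]
Place $y$ at $(0,0)$ and $x$ at $(d,0)$. Put $\sigma_1(t)=\sinh(t|P|)/|P|$, with $\sigma_1(t)=t$ if $P=0$, and define $\sigma_2$ in the same way from $Q$. In the hyperboloid, $F_tx=\cosh(t|P|)\,x-\sigma_1(t)P$. Along this geodesic $e^\psi\zeta=-\sigma_1(t)a$ and $\dot s=-m_1/(1+\sigma_1(t)^2|a|^2)$, and similarly for $y$. Hence $d_+:=d(F_\ell x,F_\ell y)$ satisfies
\begin{equation}\label{eq:dplus}
\cosh d_+=\sqrt\Lambda\,\cosh(d-\Delta)-\ip AB,
\end{equation}
where $A=\sigma_1(\ell)a$, $B=\sigma_2(\ell)b$, $\Lambda=(1+|A|^2)(1+|B|^2)$ and
\begin{equation}\label{eq:Delta}
\Delta=\int_0^\ell\Bigl(\frac{m_1}{1+\sigma_1(t)^2|a|^2}+\frac{m_2}{1+\sigma_2(t)^2|b|^2}\Bigr)\dd t .
\end{equation}
Put $E_1=\cosh(\ell|P|)-m_1\sigma_1(\ell)$ and $E_2=\cosh(\ell|Q|)-m_2\sigma_2(\ell)$. Adding the first two hyperboloid coordinates of $F_\ell x$, and subtracting those of $F_\ell y$, gives $E:=E_1E_2=\sqrt\Lambda\,e^{-\Delta}$. Thus \eqref{eq:dplus} can also be written as
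\begin{equation}\label{eq:dplus2}
\cosh d_+=\tfrac12\bigl(e^{d}E+e^{-d}\Lambda/E\bigr)-\ip AB .
\end{equation}

\section{The forward operator in linear and curved spaces}\label{sec:known}
In a Hilbert space the forward operator is nonexpansive for $\eta L\le2$ \cite{BaillonHaddad}. In a Hadamard space the resolvent of a convex function is always nonexpansive \cite{Bacak}, but it is defined implicitly. The counterexample of \cite{FC} for the explicit step is $f=\cosh r-1$, where $r$ is the distance to a geodesic. It belongs to no class $\FF_L$.

Positive results for the explicit step require additional structure. Ghirardelli, Owren and Celledoni \cite{GOC} give step size bounds for the geodesic Euler method in constant curvature. In the negatively curved case they assume a bound on the inverse of the covariant derivative of the vector field, which for a gradient is a lower bound on the Hessian. Murari et al.\ \cite{Murari} prove nonexpansivity when $f$ is a nondecreasing convex function of one Busemann function, and they leave general convex $L$-smooth potentials open. These works estimate the differential of the map. Such estimates cannot detect a property that holds only for distant points.

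Regarding the distance to a minimizer $p$, Mart\'inez-Rubio, Roux and Pokutta \cite[Theorem 1]{MRP} show that gradient descent on $\HH^n$ with $\eta=1/L$ stays in the ball of radius $\frac{1+\sqrt5}{2}\,d(x_0,p)$ around $p$. They need smoothness only on that ball. In their experiments the distance to the minimizer decreases monotonically. We prove this monotonicity for $\FF_L$.

The rigidity of convex functions on $\HH^n$ was observed by Criscitiello and Boumal \cite{CB}. They show that a $C^3$ convex function whose Hessian vanishes at a point has zero gradient there (Proposition 55), and that functions in $\FF_L$ grow at most linearly away from a minimizer (Proposition 13). Theorem~\ref{thm:two} and Lemma~\ref{lem:grad} below are sharp statements in the same spirit. Our proof of Theorem~\ref{thm:two} doubles the variables, as in the two-point maximum principles of Andrews and Clutterbuck \cite{AC}, but uses only first-order conditions.

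\section{Main result}\label{sec:main}
Let $\ell_*=0.7968\ldots$ be the positive solution of $\ell=1-e^{-2\ell}$.

\begin{theorem}\label{thm:main}
For every $n\ge2$ the following statements hold.
\begin{enumerate}
\item[(i)] $\rho(\ell)<\infty$ if and only if $\ell<\ell_*$.
\item[(ii)] $\rho(\ell)\ge\sqrt{6\ell}$ for all $\ell>0$. There are absolute constants $C,\ell_0>0$ such that $\rho(\ell)\le\sqrt{6\ell}+C\ell$ for $\ell\le\ell_0$.
\end{enumerate}
\end{theorem}

Thus, when $\eta L<\ell_*$, every $f\in\FF_L$ satisfies $d(F_\eta x,F_\eta y)\le d(x,y)$ as soon as $d(x,y)>\rho(\eta L)$. Our upper bounds for $\rho$ do not depend on $n$. They rest on the next inequality.

\begin{theorem}\label{thm:two}
Let $f\in\FF_L$, let $x\ne y$, and put
\[
c=c(d):=\frac{1+\cosh d}{\sinh d-d},\qquad d=d(x,y).
\]
Then
\begin{equation}\label{eq:two}
|cL\nu_x-\nabla f(x)|+|cL\nu_y-\nabla f(y)|\le 2cL .
\end{equation}
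For each $d>0$, no smaller positive constant $c$ has this property.
\end{theorem}

As $c\to\infty$, inequality \eqref{eq:two} reduces to the monotonicity $M\ge0$. In flat space it fails for every finite $c$, as affine functions show.

When one of the two points is a minimizer, no restriction on the distance is needed.

\begin{theorem}\label{thm:fejer}
Let $f\in\FF_L$ have a minimizer $p$. If $\eta L\le1$, then for all $x$
\begin{equation}\label{eq:fejer}
\cosh d(F_\eta x,p)\le\Bigl(1-\tfrac1{24}\,d(x,F_\eta x)^4\Bigr)\cosh d(x,p).
\end{equation}
If $\eta L>1$, there are $f\in\FF_L$, a minimizer $p$ and a point $x$ with $d(F_\eta x,p)>d(x,p)$.
\end{theorem}

\subsection{The two-point inequality}

\begin{lemma}\label{lem:grad}
Every $f\in\FF_1$ satisfies $|\nabla f|\le1$.
\end{lemma}
\begin{proof}
Assume that $f$ is smooth and that $|\nabla f(x)|>G>1$. By restricting $f$ to a totally geodesic plane tangent to $\nabla f(x)$, we may take $n=2$. On the open set $\Omega=\{|\nabla f|>G\}$ let $\xi=\nabla f/|\nabla f|$. Let $(H_{ij})$ be the matrix of $\Hess f$ in the orthonormal frame $(\xi,\xi^\perp)$, and set
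\[
Z=(\dv\xi)\,\xi-\nabla_\xi\xi=\frac{H_{22}\,\xi-H_{12}\,\xi^\perp}{|\nabla f|}.
\]
Then $|Z|\le1/G$, and the derivative of $|\nabla f|$ along $Z$ is $\det(H_{ij})/|\nabla f|\ge0$. The flow of $Z$ therefore exists in $\Omega$ for all positive times. Since $\nabla\xi$ has rank at most one, the Ricci identity gives
\[
\dv Z=(\dv\xi)^2-\operatorname{tr}\bigl((\nabla\xi)^2\bigr)-\operatorname{Ric}(\xi,\xi)=1 .
\]
After time $t$, the area of a small disc in $\Omega$ is thus multiplied by $e^t$. But its image lies in a disc of radius $t/G+O(1)$, which has area $O(e^{t/G})$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of inequality \eqref{eq:two}]
Let $L=1$ and let $f$ be smooth. Put $\tau=\tanh(d/2)$. Direct computation gives
\begin{equation}\label{eq:ode}
c\tau=\frac{\sinh d}{\sinh d-d}>1,\qquad -c'=\frac{d\sinh d}{(\sinh d-d)^2}=c\tau(c\tau-1).
\end{equation}
In particular $c$ decreases from $+\infty$ to $1$.

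We work on $\HH^n\times\HH^n$ off the diagonal, where $\nabla d=(\nu_x,\nu_y)$. By the second variation formula, the operator $S=\Hess d$ annihilates $(\nu_x,0)$ and $(0,\nu_y)$. On normal vectors $(v,v')$ its quadratic form is
\[
\frac{(|v|^2+|v'|^2)\cosh d-2\ip v{v'}}{\sinh d},
\]
with eigenvalues $\tau$ and $1/\tau$. The Hessian $H$ of $f(x)+f(y)$ satisfies $0\le H\le I$.

Let $V_1=c\nu_x-P$ and $V_2=c\nu_y-Q$. These vectors do not vanish, by Lemma~\ref{lem:grad}. We must show that
\[
\Phi:=|V_1|+|V_2|-2c\le0 .
\]
Clearly $\Phi\le2$. Moreover $|V_i|\le c-m_i+1/(2c)$, so $\Phi\le1/c$ by \eqref{eq:coco}. Hence, for $\eps>0$, the function $\max\{\Phi-\eps d,0\}$ is bounded and extends continuously by $0$ to the diagonal.

Suppose that it is positive somewhere. By Ekeland's principle \cite{Ekeland}, there are points at which $\Phi-\eps d>0$ and $|\nabla(\Phi-\eps d)|$ is arbitrarily small. At these points $d<2/\eps$.

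Put $N=(V_1/|V_1|,V_2/|V_2|)$, and let $N^\perp$ be its normal part. Let $\theta_1$ be the angle between $V_1$ and $\nu_x$, and $\theta_2$ the angle between $V_2$ and $\nu_y$. Then
\[
|N^\perp|^2=\sin^2\theta_1+\sin^2\theta_2,\qquad
\chi:=\ip N{\nabla d}=\cos\theta_1+\cos\theta_2\ge2\,\frac{c-1}{c+1}.
\]
Differentiating $\Phi$, we obtain
\[
\nabla(\Phi-\eps d)=W-HN,\qquad W=\kappa\nabla d+cSN^\perp,\qquad \kappa=-c'(2-\chi)-\eps .
\]
The function $\lambda\mapsto c\lambda(c\lambda-1)$ increases for $\lambda\ge\tau$. Therefore \eqref{eq:ode} yields
\begin{align*}
|W|^2-\ip WN&=2\kappa^2-\kappa\chi+c^2|SN^\perp|^2-c\ip{SN^\perp}{N^\perp}\\
&\ge-\kappa\chi-c'|N^\perp|^2\\
&=\eps\chi-c'\bigl(\sin^2\theta_1+\sin^2\theta_2-(2-\chi)\chi\bigr)\\
&=\eps\chi-2c'(1-\cos\theta_1)(1-\cos\theta_2)\ \ge\ \eps\chi .
\end{align*}
For $d<2/\eps$ the right side is bounded away from zero. By Lemma~\ref{lem:alg}, so is $|W-HN|$, which is a contradiction. Thus $\Phi\le\eps d$ for every $\eps>0$.
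\end{proof}

\begin{corollary}\label{cor:G}
Let $f\in\FF_1$ and $x\neq y$. There is $G\in[-1,1]$ such that $\delta_1=m_1-G$ and $\delta_2=m_2+G$ are nonnegative and
\[
|P|^2\le G^2+2c\delta_1,\qquad |Q|^2\le G^2+2c\delta_2 .
\]
Moreover,
\begin{equation}\label{eq:ab}
|a|^2+|b|^2\le2(c+1)M .
\end{equation}
\end{corollary}
\begin{proof}
Take $G=c-|c\nu_x-P|$, so that $|G|\le|P|\le1$. By \eqref{eq:two}, $|c\nu_y-Q|\le c+G$. Taking components along $\nu_x,\nu_y$ gives $\delta_i\ge0$, and squaring gives the bounds on $|P|$ and $|Q|$. Next,
\[
|a|^2=|P|^2-m_1^2\le\delta_1(2c-G-m_1)\le2(c+1)\delta_1 .
\]
The same holds for $b$ and $\delta_2$, and $\delta_1+\delta_2=M$.
\end{proof}

\subsection{Nonexpansivity above the critical scale}

\begin{proposition}\label{prop:large}
If $\ell<\ell_*$, then $\rho(\ell)<\infty$.
\end{proposition}
\begin{proof}
Let
\[
h(t)=\frac{2t}{1-e^{-2t}}-1=t+t\coth t-1 .
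\]
The condition $\ell<\ell_*$ means that $h(\ell)<1$. Note also that $h(t)/t=1+\coth t-1/t$ is increasing. With $G$ as in Corollary~\ref{cor:G}, we claim that
\begin{equation}\label{eq:E}
E_1\le e^{-\ell G}-\bigl(1-c\,h(\ell)\bigr)\sigma_1(\ell)\,\delta_1 .
\end{equation}
Put $\omega=|P|\le1$ and $D(t)=\cosh(\omega t)-m_1\sigma_1(t)-e^{-Gt}$. Then $D(0)=0$, $D'(0)=-\delta_1$ and $D''-\omega^2D=(\omega^2-G^2)e^{-Gt}$. Hence
\[
D(\ell)=-\delta_1\sigma_1(\ell)+(\omega^2-G^2)\int_0^\ell\sigma_1(\ell-t)\,e^{-Gt}\,\dd t .
\]
If $\omega\le|G|$, the claim follows at once. Otherwise we use $\omega^2-G^2\le2c\delta_1$, $e^{-Gt}\le e^{\omega t}$ and
\[
\int_0^\ell\sigma_1(\ell-t)\,e^{\omega t}\,\dd t=\sigma_1(\ell)\,\frac{h(\omega\ell)}{2\omega}\le\sigma_1(\ell)\,\frac{h(\ell)}2 .
\]
This proves \eqref{eq:E}. The same argument bounds $E_2$, with $(-G,\delta_2)$ in place of $(G,\delta_1)$.

Since $c(d)\downarrow1$, we can choose $d_1$ with $c(d_1)h(\ell)<1$. Let $d\ge d_1$. Below, $\gamma$ and the $C_i$ are positive constants depending only on $\ell$. From \eqref{eq:E} and $\sigma_i(\ell)\ge\ell$ we get
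\[
E_1\le e^{-\ell G}e^{-\gamma\delta_1},\qquad E_2\le e^{\ell G}e^{-\gamma\delta_2}.
\]
Also $E_i\ge e^{-\ell}$, by Lemma~\ref{lem:grad}. Thus $e^{-2\ell}\le E\le e^{-\gamma M}$. Since $0\le M\le2$, it follows that $M\le C_1(1-E)$. By \eqref{eq:ab} and $|A|,|B|\le\sinh\ell$,
\[
|A|^2+|B|^2\le C_2(1-E),\qquad \Lambda/E-1\le C_3(1-E).
\]
Now \eqref{eq:dplus2} gives
\[
\cosh d_+-\cosh d\le(1-E)\bigl(C_4-\tfrac12e^d\bigr),
\]
which is nonpositive for all large $d$.
\end{proof}

\begin{proposition}\label{prop:small}
There are absolute constants $C,\ell_0>0$ such that $\rho(\ell)\le\sqrt{6\ell}+C\ell$ for $\ell\le\ell_0$.
\end{proposition}
\begin{proof}
Let $\ell$ be small, and suppose first that $\sqrt{6\ell}\le d\le4\sqrt{6\ell}$. Then $\ell$ is comparable to $d^2$, and all implied constants below are absolute. We have $\sigma_i(\ell)=\ell+O(\ell^3)$ and $c+1=12d^{-3}(1+O(d))$. From \eqref{eq:ab} and \eqref{eq:Delta},
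\begin{gather*}
\sqrt\Lambda\le1+\tfrac12(|A|^2+|B|^2)\le1+12\,\ell^2d^{-3}M\,(1+O(d)),\\
\Delta=\ell M+O(\ell^3)(|a|^2+|b|^2)=\ell M\,(1+O(d)).
\end{gather*}
From \eqref{eq:coco} and \eqref{eq:ab},
\[
|A-B|^2=O(\ell^2)|a-b|^2+O(\ell^6)|b|^2=O(\ell^2d)\,M .
\]
Since $M\le d$, we have $0\le\Delta<d$. As $(\cosh t-1)/t^2$ is increasing,
\[
\cosh(d-\Delta)-1\le(1-\Delta/d)^2(\cosh d-1)\le e^{-2\Delta/d}(\cosh d-1).
\]
Finally, $\sqrt\Lambda-1-\ip AB\le\frac12|A-B|^2$. Inserting these estimates in \eqref{eq:dplus}, and using $\ell M/d\le\ell$ to expand the exponential, we find
\begin{align*}
\frac{\cosh d_+-1}{\cosh d-1}
&\le\sqrt\Lambda\,e^{-2\Delta/d}+\frac{|A-B|^2}{d^2}\\
&\le1+\frac{2\ell M}{d}\Bigl(\frac{6\ell}{d^2}-1+O(\sqrt\ell)\Bigr).
\end{align*}
Put $d_0=\sqrt{6\ell}+C\ell$. Choose $C$ large, and then $\ell_0$ so small that $d_0\le2\sqrt{6\ell}$ for $\ell\le\ell_0$. The last bracket is then nonpositive for $d\in[d_0,2d_0]$, so $d_+\le d$ for such pairs. A longer segment can be cut into pieces with lengths in $[d_0,2d_0]$, and the triangle inequality finishes the proof.
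\end{proof}

\subsection{Failure of nonexpansivity below the critical scale}
All our examples come from one construction. We keep $y=(0,0)$ and $x=(d,0)$ in the coordinates $(s,\zeta)$, and write $e_1$ for the first basis vector of $\mathbb R^{n-1}$. For $|G|<1$ and a nonzero $w\in C^\infty([0,d])$, put
\[
I_G(w)=\int_0^d\Bigl(w'^2+\frac{(w''+2Gw'+w)^2}{4(1-G^2)}\Bigr)\dd s .
\]

\begin{lemma}\label{lem:constr}
For every $J>I_G(w)$ and all small $\eps>0$ there is a smooth $f_\eps\in\FF_{1+O(\eps)}$ with
\[
\nabla f_\eps(x)=G\,\partial_s+\eps w(d)\,e_1,\qquad
\nabla f_\eps(y)=(G-\eps^2J)\,\partial_s+\eps w(0)\,e_1 .
\]
\end{lemma}
\begin{proof}
Extend $w$ to a smooth function with compact support in $\mathbb R$. Choose $\delta>0$ with $I_G(w)+\delta\int_0^d(w^2+w'^2+w''^2)=J$. Put $K=\eps w$ and $q=K''+2GK'+K$. Let $\varphi$ satisfy $\varphi'(d)=G$ and
\[
\varphi''=K'^2+\frac{q^2}{4(1-G^2)}+\delta(K^2+K'^2+K''^2).
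\]
Then $\varphi'-G$ and $\varphi''$ are $O(\eps^2)$ uniformly on $\mathbb R$. The function
\[
f_\eps=\psi+\varphi(s)+K(s)\,\zeta_1
\]
has the required gradients. It remains to bound its Hessian.

The metric is $g=e^{2\psi}(\dd s^2+|\dd\zeta|^2)+\dd\psi^2$, and $\dd\psi=e^{2\psi}\ip\zeta{\dd\zeta}$. The functions $\psi\pm s$ are Busemann functions. The hyperboloid coordinate $e^\psi\zeta_1$ has Hessian $e^\psi\zeta_1\,g$. These facts give
\begin{gather*}
\Hess\psi=g-\dd\psi^2-\dd s^2,\qquad \Hess s=-2\,\dd\psi\,\dd s,\\
\Hess\zeta_1=\zeta_1\,\dd s^2-2\,\dd\zeta_1\,\dd\psi .
\end{gather*}
For a tangent vector $v$ put $\alpha=e^\psi\dd s(v)$ and $Y=e^\psi\dd\zeta(v)$, so that $\alpha^2+|Y|^2\le|v|^2$. Then
\begin{align*}
\Hess f_\eps(v,v)={}&|Y|^2+|\zeta|^2\alpha^2-2(\varphi'+K'\zeta_1)\,\alpha\ip\zeta Y-2KY_1\ip\zeta Y\\
&+(1-|\zeta|^2)\bigl[(\varphi''+(K+K'')\zeta_1)\,\alpha^2+2K'\alpha Y_1\bigr].
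\end{align*}
This differs by $O(\eps)|v|^2$ from the Hessian of $\psi+Gs$, which is a convex combination of two Busemann functions. Hence $\Hess f_\eps\le(1+O(\eps))g$.

For the lower bound, replace $\varphi'+K'\zeta_1$ by $G$, replace $1-|\zeta|^2$ by $1$, and drop the term $2KY_1\ip\zeta Y$. The error is $O(\eps)(|Y|^2+|\zeta|^2\alpha^2)$, uniformly on $\HH^n$. What remains is exactly
\[
|Y-G\alpha\zeta+\alpha K'e_1|^2+(1-G^2)\Bigl|\alpha\zeta+\frac{\alpha q\,e_1}{2(1-G^2)}\Bigr|^2+\delta\alpha^2(K^2+K'^2+K''^2).
\]
This is a positive definite quadratic form in $(Y,\alpha\zeta,\alpha K,\alpha K',\alpha K'')$, with coefficients depending only on $G$ and $\delta$. It absorbs the error for small $\eps$, so $f_\eps$ is convex.
\end{proof}

Divide $f_\eps$ by $1+O(\eps)$ to obtain a member of $\FF_1$, and expand \eqref{eq:dplus} and \eqref{eq:Delta}. Write $w_0=w(0)$ and $w_d=w(d)$. Put $\sigma(t)=\sinh(Gt)/G$, with $\sigma(t)=t$ if $G=0$, and $\Sigma=\int_0^\ell\sigma(t)^2\,\dd t$. We obtain $d_+-d=\eps^2\Theta+O(\eps^3)$, where
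\begin{equation}\label{eq:Theta}
\Theta=-\ell J+G\Sigma\,(w_d^2-w_0^2)+\sigma(\ell)^2\,\frac{(w_0^2+w_d^2)\cosh d-2w_0w_d}{2\sinh d}.
\end{equation}
Thus a pair at distance $d$ is expanded whenever \eqref{eq:Theta} is positive for $J=I_G(w)$.

\begin{proposition}\label{prop:lower}
Some $f\in\FF_1$ satisfies $d(F_\ell x,F_\ell y)>d(x,y)=d$ in each of the following cases:
\[
\text{(a)}\ \ \ell>1-\frac d{\sinh d};\qquad\qquad\text{(b)}\ \ \ell\ge\ell_*\ \text{ and }\ d\ge3 .
\]
Moreover, the constant $c(d)$ in Theorem~\ref{thm:two} is optimal.
\end{proposition}
\begin{proof}
(a) Take $G=0$, $t=s-d/2$ and
\[
w=\bigl(1+\tfrac d2\tanh\tfrac d2\bigr)\cosh t-t\sinh t .
\]
The function $z=w-\cosh t$ vanishes at both endpoints. It satisfies $(w''+w)/2=z$ and $z''=z-2\cosh t$. Integration by parts gives
\[
\int_0^d(z'^2+z^2)=2\int_0^d z\cosh t=-2\int_0^d z'\sinh t,
\]
and therefore
\[
I_0(w)=\int_0^d\bigl((z'+\sinh t)^2+z^2\bigr)=\int_0^d\sinh^2t=\frac{\sinh d-d}2 .
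\]
Since $w_0=w_d=\cosh(d/2)$, formula \eqref{eq:Theta} with $J=I_0(w)$ becomes
\[
\Theta=\tfrac\ell2\bigl(\ell\sinh d-\sinh d+d\bigr)>0 .
\]
For the same functions and any fixed $c>0$,
\[
|c\nu_x-P|+|c\nu_y-Q|-2c=\eps^2\bigl(c^{-1}\cosh^2(d/2)-J\bigr)+O(\eps^3).
\]
If $c<\cosh^2(d/2)/I_0(w)=c(d)$, this is positive for $J$ close to $I_0(w)$ and small $\eps$. Hence $c(d)$ is optimal.

(b) Let $w$ solve $w''+2Gw'+w=0$ with $w(0)=1$ and $w'(0)=0$. As $G\uparrow1$, we have $w\to(1+s)e^{-s}$ in $C^1([0,d])$ and
\[
I_G(w)\to\int_0^ds^2e^{-2s}\,\dd s<\tfrac14,\qquad \sigma(\ell)\to\sinh\ell,\qquad\Sigma\to\frac{\sinh2\ell-2\ell}4 .
\]
Discard the nonnegative term $G\Sigma w_d^2$ in \eqref{eq:Theta}. The limit of $\Theta$ is then strictly larger than
\[
\frac{\ell-1+e^{-2\ell}}4+\frac{\sinh^2\ell}{2\sinh d}\Bigl(e^{-d}+(1+d)^2e^{-2d}\cosh d-2(1+d)e^{-d}\Bigr).
\]
The first term is nonnegative for $\ell\ge\ell_*$. The bracket is at least $\frac12e^{-d}(d^2-2d-1)$, which is positive for $d\ge3$. So $\Theta>0$ for $G$ close to $1$.
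\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Propositions~\ref{prop:large} and \ref{prop:lower}(b). Since $1-d/\sinh d<d^2/6$ for $d>0$, Proposition~\ref{prop:lower}(a) applies to every $d\le\sqrt{6\ell}$. Together with Proposition~\ref{prop:small}, this gives (ii).
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} has no analogue on $\HH^2\times\mathbb R$. If $f$ expands the pair $x,y\in\HH^2$, then the same function on the product expands $(x,0),(y,t)$ for every $t$. The example of \cite{FC} shows that the Lipschitz hypothesis on $\nabla f$ cannot be replaced by a local one.
\end{remark}

\subsection{The distance to a minimizer}

\begin{lemma}\label{lem:one}
Let $f\in\FF_1$ have a minimizer $p$, and let $U=\nabla\log\cosh d(\cdot,p)$. Then $|\nabla f|^2\le2\ip{\nabla f}U$.
\end{lemma}
\begin{proof}
By Remark~\ref{rem:smooth} we may assume that $f$ is smooth. Put $P=\nabla f$, $H=\Hess f$ and $\mu=\ip PU$. We have $|U|<1$ and $\nabla_vU=v-\ip UvU$. Convexity and Lemma~\ref{lem:grad} give $0\le\mu<1$.

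For $\eps>0$, the function
\[
\Phi=\tfrac12|P|^2-\mu-\eps\log\cosh d(\cdot,p)
\]
vanishes at $p$ and tends to $-\infty$ at infinity. If it is positive somewhere, it attains its maximum at a point other than $p$. There $0=\nabla\Phi=HN-W$, where $N=P-U$ and $W=P-(\mu-\eps)U$. But
\[
|W|^2-\ip WN=(1-\mu+\eps)\bigl(\mu(1-|U|^2)+\eps|U|^2\bigr)>0,
\]
contrary to Lemma~\ref{lem:alg}. Thus $\Phi\le0$, and we let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fejer}]
Let $L=1$ and $\ell\le1$. We may assume that $P=\nabla f(x)\ne0$. Put $t=\ell|P|=d(x,F_\ell x)$. The law of cosines and Lemma~\ref{lem:one} give
\[
\frac{\cosh d(F_\ell x,p)}{\cosh d(x,p)}=\cosh t-\frac{\sinh t}{|P|}\ip PU\le\cosh t-\frac{t\sinh t}2 .
\]
The right side equals $\sum_{j\ge0}(1-j)t^{2j}/(2j)!$, which is at most $1-t^4/24$. This proves \eqref{eq:fejer}.

Now let $\ell>1$. Fix a smooth cutoff $\phi$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Apply Lemma~\ref{lem:constr} with $G=0$ and $w=(1+s)e^{-s}\phi(s-d)$. Since $w_d=0$, the point $(d,0)$ is a minimizer of $f_\eps$. As $d\to\infty$,
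\[
I_0(w)\to\int_0^\infty2s^2e^{-2s}\,\dd s=\tfrac12,
\]
so \eqref{eq:Theta} with $J=I_0(w)$ tends to $(\ell^2-\ell)/2>0$. For large $d$, the step therefore moves $(0,0)$ away from that minimizer.
\end{proof}

\section{An explicit hyperbolic Halpern optimizer}\label{sec:halpern}
We return to the Halpern scheme of \cite{FC}, with the forward operator in place of the resolvent. Given $u\in\HH^n$, weights $\alpha_k\in[0,1]$, functions $f_k\in\FF_L$ and steps $\eta_k>0$, let
\begin{equation}\label{eq:halpern}
x_{k+1}=\alpha_{k+1}u\oplus(1-\alpha_{k+1})\exp_{x_k}\bigl(-\eta_k\nabla f_k(x_k)\bigr).
\end{equation}
The $f_k$ are arbitrary, so this includes each realization of the stochastic scheme. The choice $\alpha_k=0$ gives Riemannian stochastic gradient descent.

\begin{theorem}\label{thm:stab}
Suppose that $\eta_kL\le\ell<\ell_*$ for all $k$. Any two sequences $(x_k)$ and $(y_k)$ generated by \eqref{eq:halpern} with the same $u,\alpha_k,f_k,\eta_k$ satisfy
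\[
\sup_k d(x_k,y_k)\le\max\{d(x_0,y_0),\ \rho(\ell)\cosh\ell\}.
\]
\end{theorem}
\begin{proof}
We first show that $F_t$ is $(\cosh t)$-Lipschitz for $f\in\FF_1$ and $t\le2$. We may assume that $f$ is smooth. Then $X(t)=\dd F_t(v)$ is a Jacobi field with $X(0)=v$ and $X'(0)=-Hv$, where $H=\Hess f$. By Lemma~\ref{lem:grad}, $|X''|\le|X|$. Since $\|I-tH\|\le1$, Taylor's formula in a parallel frame gives
\[
|X(t)|\le|v|+\int_0^t(t-r)|X(r)|\,\dd r .
\]
Hence $|X(t)|\le|v|\cosh t$.

If $d(x_k,y_k)>\rho(\ell)$, the forward step does not increase the distance. Otherwise the distance after the step is at most $\rho(\ell)\cosh\ell$. Finally, the map $x\mapsto\alpha u\oplus(1-\alpha)x$ is nonexpansive. The claim follows by induction.
\end{proof}

\begin{remark}
For small $\ell$ the second term of the bound is $\sqrt{6\ell}+O(\ell)$, and the leading term cannot be improved. Fix $0<d_0<\sqrt{6\ell}$. By Proposition~\ref{prop:lower}(a), continuity and compactness, every distance in $[d_0,\sqrt{6\ell}]$ can be increased by a fixed positive amount in one step. Isometries act transitively on pairs at a given distance. So, with $\alpha_k=0$ and suitable $f_k$, two runs starting at distance $d_0$ separate to distance $\sqrt{6\ell}$ in finitely many steps.
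\end{remark}

For a single function, \eqref{eq:fejer} gives the same limit as the resolvent scheme. That the two conditions below suffice for strongly nonexpansive maps is known in Banach spaces \cite{Saejung}. We include the short argument needed here.

\begin{theorem}
Let $f_k=f\in\FF_L$ with $\arg\min f\ne\emptyset$, and let $\eta_k=\eta\le1/L$. If $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, then the sequence \eqref{eq:halpern} converges to the metric projection $p$ of $u$ onto $\arg\min f$.
\end{theorem}
\begin{proof}
By \eqref{eq:fejer} and convexity of the distance, $(x_k)$ stays in a closed ball $\mathcal B$ centered at $p$. Put $r_k=d(x_k,p)^2$ and $\alpha=\alpha_{k+1}$. The CAT(0) inequality gives
\[
r_{k+1}\le(1-\alpha)\,d(F_\eta x_k,p)^2+\alpha\bigl[d(u,p)^2-(1-\alpha)\,d(u,F_\eta x_k)^2\bigr].
\]
Fix $\eps>0$. The open set $\Omega=\{x:d(u,F_\eta x)^2>d(u,p)^2-\eps/2\}$ contains $\arg\min f$. If $x_k\in\Omega$ and $k$ is large, the bracket is at most $\eps$. On the compact set $\mathcal B\setminus\Omega$, inequality \eqref{eq:fejer} gives $d(F_\eta x,p)^2\le d(x,p)^2-\gamma$ for some $\gamma>0$. This gain exceeds the term containing the bracket for large $k$. In both cases,
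\[
r_{k+1}\le(1-\alpha_{k+1})\,r_k+\alpha_{k+1}\eps
\]
for all large $k$. Hence $\limsup_kr_k\le\eps$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}
In hyperbolic space, the single threshold $\eta L\le2$ of Baillon and Haddad splits into three. Nonexpansivity for all pairs fails at every step size. Nonexpansivity for all sufficiently distant pairs holds exactly for $\eta L<\ell_*$. Nonexpansivity with respect to minimizers holds exactly for $\eta L\le1$. For small steps the failure is confined to distances of about $\sqrt{6\eta L}$, and it cannot accumulate beyond that scale along any sequence of steps.

We have not computed $\rho(\ell)$ at intermediate values of $\ell$, and we have not studied the rate of asymptotic regularity of \eqref{eq:halpern}. Another question concerns variable curvature. The proof of \eqref{eq:two} uses the geometry only through Lemma~\ref{lem:grad} and the lower bound $\tanh(d/2)$ for the normal part of $\Hess d$. The inequality therefore holds on every Hadamard manifold of curvature at most $-1$, for smooth $f$ with $0\le\Hess f\le Lg$ and $|\nabla f|\le L$. It would be interesting to find the sharp step size thresholds under pinched negative curvature.

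\end{document}
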